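# The price of first-in-first-out in dynamic system optimum route and departure time choice problems: A square-root law under time-invariant capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much first-in-first-out (FIFO) constraints can raise the optimal cost of dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problems, and how well the constrained problems can be approximated. The setting is the link transmission model with time-invariant capacities, divisible flows, and destination-specific arrival windows. Let $\alpha$ and $\beta<\alpha$ be the unit costs of travel time and early arrival. If the linear programming relaxation is feasible on $K$ intervals, one linear program gives a queue-free solution on $4K$ intervals that costs at most $1+1.5(\beta/\alpha)\sqrt K$ times the relaxed optimum. This solution satisfies link-based, intersection-movement-based, and path-based FIFO, without vehicle holding. For large $K$, the order of this bound is exact in two senses. First, there are acyclic instances in which every FIFO solution, on a period of any length, costs $\Omega((\beta/\alpha)\sqrt K)$ times the relaxed optimum. Second, approximating any of the FIFO models within a small constant multiple of $(\beta/\alpha)\sqrt K$ is NP-hard for every sufficiently large fixed $K$. A gap of the same order can separate the best queue-free solution from the FIFO optimum. These instances operate at capacity and have about $\sqrt K$ arrival windows. When all destinations share one window and the period may be lengthened, the ratio to the relaxed optimum is at most 11.

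**Keywords:** Dynamic traffic assignment; system optimum; departure time choice; first-in-first-out; link transmission model; approximation.

## 1. Introduction

System optimum dynamic traffic assignment supplies the reference cost against which pricing and control schemes are judged. Since Merchant and Nemhauser (1978), its models have had to balance tractability against realistic flow propagation. Linear programming (LP) models such as that of Ziliaskopoulos (2000) are tractable, but their multi-destination versions let vehicles overtake one another and wait when the road ahead is free. First-in-first-out (FIFO) and non-vehicle holding (NVH) constraints remove these behaviors, but make the feasible set non-convex (Carey, 1992; Long and Szeto, 2019).

Long et al. (2018) compared these choices for dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problems under the link transmission model (LTM) of Yperman (2007). They proved that link-based, intersection-movement-based, and path-based models have the same optimal total system travel cost (TSTC) without FIFO. Imposing FIFO, with or without NVH, gives six further models, which they solved by branch-and-bound. In their examples, FIFO raised the TSTC by less than 1.5%, and every increase involved an incident that changed link capacities. This leaves two questions. Is the LP optimum a reliable benchmark when capacities are constant and departure times can be chosen? And can a good FIFO solution be found efficiently?

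Earlier results on these questions fall into three categories: (1) conditions under which a simplified model is exact, (2) bounds on the value of waiting, and (3) hardness results.

In the first category, queues are unnecessary at a single bottleneck (Vickrey, 1969), for a single origin-destination (OD) pair (Frascaria and Olver, 2022), and in many-to-one trees (Sakai et al., 2022). Convex relaxations can also be made exact by speed limits, metering, and routing (Como et al., 2016). With several commodities, the known construction uses commodity-specific speed limits (Sipione et al., 2026).

In the second category, Fleischer and Skutella (2007) proved that forbidding intermediate storage at most doubles the time needed to deliver a multi-commodity demand. Groß and Skutella (2015) showed that the factor two is tight. These are the closest precedents of our bounds, but they involve neither arrival windows nor FIFO queues. Adler et al. (2002) obtained a logarithmic gap between buffered and bufferless schedules for messages with deadlines on a line.

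In the third category, Hall et al. (2007) proved NP-hardness results for multi-commodity flows over time. Erera et al. (2002) proved that it is NP-hard to meter a given time-dependent demand into a FIFO network without creating internal queues. These results do not determine how well the TSTC can be approximated when departure times are free and queues are allowed.

In this paper, we answer both questions up to constant factors for time-invariant capacities. Let $K$ be the number of intervals, and let $\alpha$ and $\beta$ be the unit costs of travel time and early arrival. There are four contributions.

First, we show that one LP yields a solution to all six models within a factor $1+1.5(\beta/\alpha)\sqrt K$ of the relaxed optimum, provided that the period may be lengthened to $4K$ intervals.

Second, we show that a loss of order $(\beta/\alpha)\sqrt K$ is unavoidable for large $K$, however long the period is made. The LP benchmark can therefore be too low by an arbitrarily large factor without any incident. Forbidding queues, or forbidding cyclic routes, can raise the FIFO optimum by the same order.

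Third, we prove that no polynomial-time algorithm improves this order for any of the six models unless P = NP. The result holds for every sufficiently large fixed $K$. To our knowledge, no approximation threshold was previously known for these models.

Fourth, we identify two situations in which the loss does not grow with $K$, again on a longer period. With a common arrival window, the ratio is at most 11. With a fraction $\varepsilon$ of extra capacity and a bounded number of vehicles en route, the additional cost per vehicle is $O(1/\varepsilon)$, and this order is tight.

Section 2 states the models. Section 3 gives the upper bounds, and Section 4 gives the lower bounds and the hardness result. Section 5 contains two illustrations, and Section 6 concludes. All proofs are collected in Appendix A.

## 2. The DSO-SRDTC problems

### 2.1. Notations

We use the network model of Long et al. (2018). Each origin has one source link, and each destination has one destination link. A vehicle departs when it enters a source link and arrives when it enters its destination link. Flows are divisible. Intervals are indexed by integers, and $[k,k']$ and $(k,k']$ denote sets of integers.

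| Symbol | Meaning |
|---|---|
| $\tau_a,\ \iota_a$ | free-flow and backward-wave travel times of link $a$ (positive integers) |
| $Q_a,\ C_a,\ N_a$ | inflow, outflow, and storage capacities (positive, possibly infinite) |
| $[k_s^-,k_s^+]$ | arrival window of destination $s$ |
| $\alpha,\ \beta,\ \gamma$ | unit costs of travel time, earliness, and lateness |
| $D$ | total demand, $D>0$ |
| $U_a^s(k),\ V_a^s(k)$ | cumulative inflow and outflow of link $a$ for destination $s$ |
| $U_a(k),\ V_a(k)$ | their sums over destinations |

A *link end* is the entrance or exit of a link, with capacity $Q_a$ or $C_a$, respectively. Destination links have only an entrance.

Throughout, $0<\beta<\alpha<\gamma$, capacities are time-invariant, and

$$(\tau_a+\iota_a)\min\{Q_a,C_a\}\le N_a. \tag{1}$$

Condition (1) says that a link's flow capacity does not exceed that of its triangular fundamental diagram. *Widening by $\varepsilon$* means multiplying every $Q_a$, $C_a$, and $N_a$ by $1+\varepsilon$.

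### 2.2. Feasible solutions and total system travel cost

**Definition 1 (Feasible solution).** A feasible solution $\mathbf x$ consists of non-decreasing cumulative flows that start from zero and deliver every OD demand in finitely many intervals. The flows are conserved by destination at every intermediate node and satisfy

$$V_a^s(k)\le U_a^s(k-\tau_a), \tag{2}$$

$$U_a(k)-U_a(k-1)\le Q_a,\qquad V_a(k)-V_a(k-1)\le C_a, \tag{3}$$

$$U_a(k)\le V_a(k-\iota_a)+N_a. \tag{4}$$

The solution is *within* a period if all departures and arrivals occur in that period.

A vehicle that departs in interval $t_0$ and reaches $s$ in interval $t_*$ pays

$$\alpha(t_*-t_0)+\beta(k_s^--t_*)^++\gamma(t_*-k_s^+)^+. \tag{5}$$

Its *schedule delay* is $(k_s^--t_*)^++(t_*-k_s^+)^+$. The TSTC $\eta(\mathbf x)$ is the total of (5), which is a linear function of the cumulative flows (Long et al., 2018, Eq. (58)). The *relaxed problem* minimizes $\eta$ over the feasible solutions within $[1,K]$. As with the size of that LP, polynomial time means polynomial in $K$ and the length of the data.

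A *trajectory* is a route, possibly cyclic, together with the intervals $t_0<t_1<\dots<t_*$ in which its links are entered. It spends at least $\tau_a$ intervals on each non-destination link $a$. Its *waiting time* is $t_*-t_0$ minus the free-flow time of the route.

**Proposition 1.** Every feasible solution decomposes, in polynomial time, into finitely many trajectories with positive masses.

See Appendix A.1 for the proof.

### 2.3. FIFO and non-vehicle holding constraints

**Definition 2 (FIFO solution).** A feasible solution is a FIFO solution if, for each non-destination link $a$ and interval $k$, there is a real entry time $e_a(k)$ such that

$$V_a^s(k)=U_a^s(e_a(k))\quad\text{for all }s, \tag{6}$$

where cumulative flows are interpolated linearly.

This is link-based FIFO. Intersection-movement-based and path-based FIFO impose (6) on flows further divided by next link and by route, respectively.

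**Definition 3 (NVH-FIFO solution).** An NVH-FIFO solution is a feasible solution, divided by route, that satisfies path-based FIFO and the following NVH condition. For each non-destination link $a$ and interval $k$, at least one of these holds:

- $V_a(k)=U_a(k-\tau_a)$;
- the outflow capacity of $a$ is binding;
- the inflow or storage constraint of a successor of $a$ is binding.

This is the NVH condition that Long et al. (2018) combine with FIFO. Their *six FIFO models* are the three forms of FIFO, each with or without NVH. By summing (6), every solution of any of these models gives a FIFO solution of the same cost. Likewise, every NVH-FIFO solution gives a solution of each of the six. We can therefore treat all six by proving lower bounds for Definition 2 and upper bounds for Definition 3.

**Definition 4 (Queue-free solution).** A feasible solution is queue-free if (2) always holds with equality.

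**Proposition 2.** Any family of trajectories without waiting that meets the demand and satisfies (3) is a queue-free solution. Every queue-free solution gives an NVH-FIFO solution of the same cost. Minimizing $\eta$ over the queue-free solutions within a given period is an LP of polynomial size.

See Appendix A.2 for the proof.

## 3. Upper bounds on the price of FIFO

### 3.1. General arrival windows

**Theorem 1.** Let $\mathbf x$ be a feasible solution within $[1,K]$, with total waiting time $W$ and mean free-flow trip time $\bar\tau\ge1$. There is a queue-free solution $\mathbf x'$ within $[1-3K,K]$ such that

$$\eta(\mathbf x')\le\eta(\mathbf x)+3\beta\sqrt{KDW}\le\left(1+\frac{3\beta}{2\alpha}\sqrt{\frac K{\bar\tau}}\right)\eta(\mathbf x). \tag{7}$$

Every vehicle keeps its route, and none arrives later than in $\mathbf x$.

See Appendix A.3 for the proof.

Theorem 1 and Proposition 2 give the algorithm: solve the queue-free LP within $[1-3K,K]$. Its cost is at most $1+1.5(\beta/\alpha)\sqrt K$ times the relaxed optimum within $[1,K]$. The same bound then holds against the optimum of each FIFO model within $[1,K]$. The ratio in (7) does not depend on the size of the network, and $K/\bar\tau$ does not depend on the length of an interval.

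The proof averages a flow over time and sends a remainder at a constant rate. Both devices appear in Fleischer and Skutella (2007). The additional step is to shorten each trajectory's averaging range by its own waiting time, which removes the waiting and preserves all capacities.

### 3.2. Extra capacity and common arrival windows

**Theorem 2.** Let $\mathbf x$ be a feasible solution with at most $P$ vehicles en route at the end of any interval. Let $q_{\min}<\infty$ be the smallest capacity of a link end. For every $\varepsilon>0$, the network widened by $\varepsilon$ has a queue-free solution, on a possibly longer period, with cost at most

$$\eta(\mathbf x)+\frac{\beta PD}{\varepsilon q_{\min}}.$$

See Appendix A.4 for the proof.

**Theorem 3.** Suppose that all destinations have the same arrival window, contained in $[1,K]$. For every feasible solution $\mathbf x$ within $[1,K]$, there is a queue-free solution within $[1-34K,K]$ with cost at most $11\eta(\mathbf x)$.

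See Appendix A.5 for the proof.

Thus, once the period may be lengthened, an unbounded ratio requires staggered arrival windows.

## 4. Lower bounds and hardness of approximation

### 4.1. A family of networks

**Definition 5 (Constraint system).** A constraint system $\Phi$ has a set $X$ of items and $n\ge1$ constraints. Constraint $g$ consists of a set $X_g$ of one, two, or three items and a type $\sigma_g\in\{0,1\}$. Each item occurs in at least one and at most six constraints. A labeling $\chi:X\to\{0,1\}$ *satisfies* $g$ if $\chi(a)=\sigma_g$ for some $a\in X_g$.

Fix $L=300$. For an integer $m\ge L$, we construct an instance $I(\Phi,m)$ with $m$ *phases*. Phase $j$ has the arrival window

$$J_j=((j-1)m,\,jm],\qquad j=1,\dots,m.$$

A link *of type $(q,\tau)$* has $Q=C=q$, free-flow time $\tau$, $\iota=3\tau$, and $N=4q\tau$. All such links have the same fundamental diagram per lane. A *unit link* has type $(1,1)$.

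Source links have $\tau=1$, $\iota=3$, and $Q=N=\infty$. Their outflow capacity is 1 unless stated otherwise. An *exit link* is a unit link leading to its own $m$ destinations, one for each phase, through uncapacitated destination links. The network has three kinds of parts.

**Trunks.** Each item $a$ is represented by a link of type $(3L,1)$, also denoted by $a$. Each constraint $g$ has a reference link $r_g$ of type $(2,1+\sigma_gL)$. These links are the trunks, and no two share a node. Put $X_g^1=X_g$ and $X_g^0=\{r_g\}$.

**Probes.** Each trunk has a probe, which consists of a source link into the trunk's tail and an exit link from its head. The probe's origin sends $m$ vehicles to each of the $m$ destinations of this exit link. The probe of an item trunk has a second origin, whose source link also enters the trunk's tail and has infinite outflow capacity. This origin sends a *platoon* of $L+1$ vehicles to the probe's phase-1 destination.

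**Switches.** Each constraint $g$ has a switch with its own nodes $u,u',v_0,v_1$ and the following links:

- a source link from a *main* origin to $u$, and one from a *filler* origin to $u'$;
- for $i\in\{0,1\}$ and each $a\in X_g^i$, unit links from $u$ to the tail of $a$ and from the head of $a$ to $v_i$;
- unit links from $u'$ to $v_0$ and to $v_1$;
- an exit link from each of $v_0$ and $v_1$.

For a phase $j$ of parity $i$, the main origin sends $m$ vehicles to the phase-$j$ destination behind $v_i$. The filler origin sends $m$ vehicles to the phase-$j$ destination behind $v_{1-i}$. The possible routes are listed in Table 1.

**Table 1.** Routes through the switch of constraint $g$.

| Phase | Main vehicles | Filler vehicles |
|---|---|---|
| Odd | $u\to$ a trunk in $X_g\to v_1$ | $u'\to v_0$ |
| Even | $u\to r_g\to v_0$ | $u'\to v_1$ |

The network is acyclic. Each OD pair has at most three routes, and each route has at most six links. There are at most $4n$ trunks, and each switch has at most 12 unit links. The total demand satisfies

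$$D\le6nm^2+3n(L+1)\le9nm^2. \tag{8}$$

**Proposition 3.** The instance $I(\Phi,m)$ has a feasible solution within $[-2L-4,m^2]$ with cost at most $1000\alpha D$ and at most $9n(L+5)$ vehicles en route at any time. If some labeling satisfies every constraint, this solution can be chosen to be an NVH-FIFO solution.

See Appendix A.6 for the proof.

In the NVH-FIFO solution, label 1 corresponds to a standing queue that delays all traffic on the trunk by $L$ intervals. The departure time of the platoon determines whether this queue forms.

### 4.2. Properties of FIFO solutions

Call the probes and switches *components*. Each vehicle belongs to the component that contains its destination. The *gates* of a component are the downstream ends of its exit links and of its source links, excluding the platoon's source link. Each component has as many entry gates as exit gates, and every gate has capacity 1 before widening. For a given solution, we use three further terms.

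- The *stock* of a component at $k$ is the number of its vehicles that have left their source links but have not arrived by the end of interval $k$.
- Its *defect* in an interval is the sum of $|1-\text{flow}|$ over its gates, plus the outflow of its platoon's source link, if it has one.
- A *stray* is a vehicle that arrives outside its window.

In each interval, the stock changes in absolute value by at most the defect.

**Definition 6 (Quiet component).** Let $b=16L$. Call $k$ a *test interval* if $(k,k+b]\subseteq J_j$ for some $j<m$. The *error* of a component at $k$ is its total defect in $(k,k+m+b]$, plus the number of its strays that arrive in $(k,k+b]$ or $(k+m,k+m+b]$. The component is *quiet* at $k$ if its error is at most 1.

Define $\chi_k(a)=1$ if the stock of the probe of item $a$ at $k$ exceeds 160, and $\chi_k(a)=0$ otherwise.

**Proposition 4.** Consider a FIFO solution of $I(\Phi,m)$ widened by $\varepsilon\in[0,1/4]$. Suppose that the switch of $g$ and the probes of all trunks in $X_g\cup\{r_g\}$ are quiet at a test interval $k$. Then $\chi_k$ satisfies $g$.

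See Appendix A.7 for the proof.

The idea is that a component with fully used gates has a constant stock. As in Little's law, the stock of a probe measures its travel time, and FIFO imposes that travel time on everyone using the trunk. A switch can keep its stock constant only if its odd-phase and even-phase travel times nearly agree.

**Proposition 5.** For every $\rho\in(0,1]$, there are $\mu>0$ and $m_0$, depending only on $\rho$, with the following property. Let $m\ge m_0$ and $0\le\varepsilon\le\mu/m$. Suppose that $I(\Phi,m)$ widened by $\varepsilon$ has a FIFO solution, on any period, with cost at most $\mu^2\beta mD/9$. Then some labeling violates fewer than $\rho n$ constraints. If the solution is queue-free, the all-zero labeling has this property.

See Appendix A.8 for the proof.

### 4.3. The worst-case gaps and the approximation threshold

In the next three theorems, $c>0$ and $K_0$ are absolute constants. All cost lower bounds hold for solutions on any period.

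**Theorem 4.** For every $K\ge K_0$, each of the following occurs in some instance with at most $\sqrt K$ distinct windows and a bounded number of non-destination links.

(a) A feasible solution within $[1,K]$ costs at most $1000\alpha D$, but every FIFO solution costs at least $c\beta D\sqrt K$. The network is acyclic and has one route per OD pair.

(b) An NVH-FIFO solution within $[1,K]$ costs at most $1000\alpha D$, but every queue-free solution costs at least $c\beta D\sqrt K$. The network is acyclic.

(c) An NVH-FIFO solution within $[1,K]$ costs at most $1000\alpha D$, but every FIFO solution without cyclic routes costs at least $c\beta D\sqrt K$.

See Appendix A.9 for the proof.

Part (a) shows that Theorem 1 has the right order in $K$ and $\beta/\alpha$. Part (b) shows that eliminating all queues can be arbitrarily more expensive than the FIFO optimum. Long et al. (2018) obtained cyclic optimal flows from time-varying capacities. Part (c) shows that, under FIFO, cyclic routes can be essential with constant capacities as well. It uses the familiar device of replacing storage by a cycle (see Fleischer and Skutella, 2007).

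**Theorem 5.** Fix $\alpha,\beta,\gamma$ and $K\ge K_0$ with $c\beta\sqrt K>1000\alpha$. It is NP-hard to distinguish between the following cases:

(i) an NVH-FIFO solution within $[1,K]$ costs at most $1000\alpha D$;

(ii) every FIFO solution costs at least $c\beta D\sqrt K$.

This holds for acyclic networks with at most three routes per OD pair and six links per route. Hence, unless P = NP, none of the six FIFO models has a polynomial-time approximation with ratio below $(c/1000)(\beta/\alpha)\sqrt K$, even if the algorithm may lengthen the period.

See Appendix A.10 for the proof.

Theorems 1 and 5 concern the same task: finding a FIFO solution on a possibly longer period and comparing it with the optimum within $[1,K]$. For this task, the queue-free LP has the best possible worst-case ratio up to an absolute constant, unless P = NP.

**Theorem 6.** For every sufficiently small $\varepsilon>0$, there is an instance with $q_{\min}=1$ that has a feasible solution with cost at most $1000\alpha D$ and $P\le18(L+5)$. After widening by $\varepsilon$, every FIFO solution of this instance still costs at least $c\beta D/\varepsilon$.

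See Appendix A.11 for the proof.

Thus the order $1/\varepsilon$ in Theorem 2 is tight, and a large gap does not require exact saturation.

## 5. Illustrative examples

The following examples explain the results and are not used in the proofs.

**Example 1. The origin of the square root.** Consider a switch whose main stream needs $L$ more intervals in even phases than in odd phases. At full flow, its stock differs by $L$ between the two patterns, so each change of pattern wastes at least $L$ units of gate capacity. Without spare capacity, these losses accumulate. Changing the pattern every $H$ intervals produces schedule delays of order $LK/H$. Changing it much less often than the windows require produces delays of order $H$. The two effects balance when $H$ is of order $\sqrt{LK}$, as in lot sizing with setup times. The relaxed model avoids both by making the faster stream wait while other traffic overtakes it.

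**Example 2. The size of the guarantee.** Take $\alpha=1.2$ and $\beta=0.6$ HKD/min, as in Long et al. (2018), with a two-hour period and a mean free-flow trip time of 20 minutes. Theorem 1 gives a ratio of at most $1+0.75\sqrt6<2.84$ in any network. If the relaxed solution has a mean waiting time of six seconds, the first bound in (7) adds at most $1.8\sqrt{12}<6.24$ HKD per vehicle. This is 26% of the free-flow cost.

## 6. Conclusions

For DSO-SRDTC problems with time-invariant capacities and a period that may be lengthened fourfold, the worst-case price of FIFO has order $(\beta/\alpha)\sqrt K$ for large $K$. The same order is the limit of polynomial-time approximation unless P = NP. Both conclusions hold for all three formulations, with or without NVH, and a single queue-free LP attains the bound.

The constants in the lower bounds are very small and have not been optimized. These bounds exclude a general guarantee for the LP benchmark, but they do not predict large gaps in typical networks. The best constant for a common window, the growth of the gap for a fixed number of windows greater than one, and the separate price of NVH are not determined here.

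## Appendix A: Proofs of Propositions and Theorems

### A.1. Proof of Proposition 1

**Proof.** Fix a destination $s$. Create a node $(v,k)$ for each network node $v$ and a node $(a,k)$ for each non-destination link $a$. For $a=(v,v')$, send

- its destination-$s$ inflow in interval $k$ from $(v,k)$ to $(a,k+\tau_a)$;
- its destination-$s$ outflow in interval $k$ from $(a,k)$ to $(v',k)$;
- the amount $U_a^s(k-\tau_a)-V_a^s(k)$ from $(a,k)$ to $(a,k+1)$.

Departures are supplies, and inflows to the destination link go to a sink. This static flow is conserved and is non-negative by (2). Its support is finite, and it is acyclic because $\tau_a\ge1$. A path decomposition gives the trajectories, with at most as many paths as arcs. □

### A.2. Proof of Proposition 2

**Proof.** Without waiting, the outflow of $a$ is its inflow shifted by $\tau_a$. By (3), the inflow per interval is at most $\min\{Q_a,C_a\}$. Condition (1) then gives

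$$U_a(k)-V_a(k-\iota_a)=U_a(k)-U_a(k-\tau_a-\iota_a)\le N_a,$$

which is (4).

The decomposition of a queue-free solution has no waiting. Path-based FIFO therefore holds with $e_a(k)=k-\tau_a$, and the first NVH alternative always holds. Finally, Definition 4 only replaces linear inequalities by equalities. □

### A.3. Proof of Theorem 1

**Proof.** Decompose $\mathbf x$ by Proposition 1. Consider a trajectory with mass $f$, times $t_i$, and waiting time $w$. Let $w_i\in[0,w]$ be the waiting accumulated by $t_i$.

For an integer $j\ge0$, its *copy with lead $j$* takes the same route, departs in interval $t_0-j$, and never waits. The copy has times $t_i-w_i-j$. It saves $w$ intervals of travel and arrives $w+j$ intervals earlier. Its cost therefore exceeds the original cost by at most

$$-\alpha w+\beta(w+j)\le\beta j. \tag{A1}$$

*The averaged part.* Fix an integer $H\ge1$. Assign mass $f/H$ to each copy with $0\le j\le H-1-w$. The unassigned *remainder* has mass $f\min\{1,w/H\}$.

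For each assigned copy, $0\le w_i+j\le H-1$. A copied passage of a link end in interval $h$ thus comes from an original passage in $[h,h+H-1]$. Each original passage yields at most one copied passage in interval $h$. Hence the new flow in $h$ is at most the average original flow over $[h,h+H-1]$, and it satisfies (3). Passages are counted with multiplicity, so this includes cyclic routes. The averaged part lies within $[2-H,K]$, and by (A1) it adds at most $\beta(H-1)/2$ per unit of mass.

*The remainder.* Suppose that $H\le K$. Divide each remainder equally among the $K$ copies that arrive in $[2-H-K,\,1-H]$. These copies lie within $[3-3K,\,1-H]$, so they share no interval with the averaged part. In any interval, their flow through a link end is at most $1/K$ times its total original flow. Thus they satisfy (3). Their mean lead is at most

$$K+H-1+\frac{K-1}{2}\le\frac{5K}2,$$

and their total mass is at most $W/H$.

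By Proposition 2, the two parts form a queue-free solution $\mathbf x'$, and

$$\eta(\mathbf x')-\eta(\mathbf x)\le\beta\left(\frac{(H-1)D}2+\frac{5KW}{2H}\right).$$

If $W=0$, take $\mathbf x'=\mathbf x$. Otherwise, take $H=\lceil\sqrt{KW/D}\,\rceil$, which is at most $K$ because $W\le KD$. This gives the first inequality in (7). The second follows from

$$\eta(\mathbf x)\ge\alpha(\bar\tau D+W)\ge2\alpha\sqrt{\bar\tau DW}.\qquad\square$$

### A.4. Proof of Theorem 2

**Proof.** Take $H=\lceil2P/(\varepsilon q_{\min})\rceil$ and form the averaged part from A.3. It fits within the original capacities.

For each remainder, delete the cycles from its route. Send it without waiting, divided equally among the departure intervals $t_0-j$ with $0\le j<H$. Travel time does not increase, so the calculation in (A1) still bounds the added cost by $\beta j$. The two parts together add at most

$$\frac{\beta(H-1)D}{2}\le\frac{\beta PD}{\varepsilon q_{\min}}.$$

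It remains to bound the flow of the remainders through a link end in an interval $h$. Consider a trajectory whose remainder contributes to this flow. Let $\lambda$ be the free-flow time to the link end along the shortened route. The contribution is $f\min\{w,H\}/H^2$, and $t_0+\lambda\in[h,h+H-1]$.

Since $t_*\ge t_0+\lambda+w$, the original trajectory is en route at the ends of at least $\min\{w,H\}$ intervals in $[h,h+2H-2]$. Summing over the contributing trajectories gives

$$\sum f\min\{w,H\}\le2HP.$$

The remainder flow is therefore at most $2P/H\le\varepsilon q_{\min}$, which fits within the added capacity. Widening preserves (1), so Proposition 2 applies. □

### A.5. Proof of Theorem 3

**Proof.** Translate time so that the window is $[1,\omega]$. For a trajectory with mass $f$ and free-flow time $\tau$, define its *level* $\ell$ as its travel time plus its schedule delay. Then $1\le\tau\le\ell\le2K$, and its cost is at least

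$$(\alpha-\beta)\tau+\beta\ell. \tag{A2}$$

Call a trajectory *inner* if it lies within $[1,\omega]$. For each inner trajectory, send mass $f/\omega$ along its route, without waiting, in each departure interval $1,\dots,\omega-\tau$. These copies lie within the window and cost $\alpha\tau$ per unit of mass. Their flow through a link end in any interval is at most $1/\omega$ times the original flow during the window, so they satisfy (3). An inner trajectory has remainder $f\tau/\omega$. Every other trajectory has remainder $f$.

Fix a link end of finite capacity $q$. We claim that, for every $z\ge0$, the remainders of level at most $z$ cross it with total mass at most $5qz$, counting multiplicity. Levels are integers, so it suffices to consider integer $z$. There are three cases.

- Trajectories with $t_0\le0$ and level at most $z$ lie within $[1-z,z]$. They contribute at most $2qz$.
- Those with $t_*>\omega$ and level at most $z$ lie within $[\omega+1-z,\omega+z]$. They contribute at most $2qz$.
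- Inner trajectories of level at most $z$ contribute at most $(z/\omega)q\omega=qz$.

This proves the claim.

Since $\sum_{y=6\ell}^{17\ell-1}1/y\ge\ln(17/6)>1$, there are weights $0\le\pi_y\le1/y$ on this range that sum to one. Send the fraction $\pi_y$ of each remainder of level $\ell$, without waiting, in departure interval $1-y$. All these copies arrive before the window.

If such a copy crosses the link end in interval $1-z$, then $y\ge z\ge y-\tau\ge5\ell$. Hence $\pi_y\le1/z$ and $\ell\le z/5$. By the claim, the flow in this interval is at most $(1/z)\cdot5q(z/5)=q$. Proposition 2 now gives a queue-free solution.

The mean cost of a remainder is

$$(\alpha-\beta)\tau+\beta\sum_y y\pi_y\le(\alpha-\beta)\tau+11\beta\ell.$$

Comparison with (A2) gives the factor 11. Every departure is fewer than $34K$ intervals before the start of the window, which gives the stated period. □

### A.6. Proof of Proposition 3

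**Proof.** Take any labeling $\chi$, and extend it by $\chi(r_g)=\sigma_g$. For each constraint $g$, choose an item $a_g\in X_g$. If $\Phi$ is satisfiable, make these choices so that $\chi(a_g)=\sigma_g$ for all $g$.

At each origin other than a platoon's, number the unit masses $1,\dots,m^2$ in order of phase. Interval $i$ then lies in the window of vehicle $i$. Put $k_0=-L-3$ and use the following schedule, with no waiting except on item trunks.

1. Probe vehicle $i$ enters its trunk $a$ in interval $k_0+i$ and stays for $1+\chi(a)L$ intervals.
2. Main vehicle $i$ of switch $g$ uses $a_g$ in odd phases and $r_g$ in even phases. It enters this trunk in interval $k_0+i$ and stays for $1+\sigma_gL$ intervals.
3. Filler vehicle $i$ enters its exit link in interval $k_0+i+2+\sigma_gL$, when main vehicle $i$ enters the other exit link.
4. The platoon of item $a$ enters $a$ in interval $k_0-L+\chi(a)L$. It leaves at rate one during the next $L+1$ intervals, immediately before probe vehicle 1.

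*Feasibility.* Every gate and unit link carries at most one vehicle per interval, and every reference trunk carries at most two. On links without waiting, (4) follows as in A.2.

An item trunk receives and discharges at most $\max\{7,L+1\}\le3L$ vehicles per interval. No vehicle stays on it for more than $L+1$ intervals. Hence

$$U_a(k)-V_a(k-3)\le7(L+4)+L+1\le12L=N_a.$$

*Cost.* No vehicle is late. Each travels for at most $L+5$ intervals and is early by at most $2L+2$. Each therefore pays at most $(3L+7)\alpha<1000\alpha$. All departures and arrivals lie in $[-2L-4,m^2]$. There are at most $9n$ origins, each with at most $L+5$ vehicles en route.

*FIFO and NVH.* Suppose that $\chi(a_g)=\sigma_g$ for all $g$. Only item trunks need to be checked. On trunk $a$, the platoon enters and leaves before all other traffic, and it uses a single route. Every other vehicle stays for exactly $1+\chi(a)L$ intervals.

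Path-based FIFO thus holds with $e_a(k)=k-1-\chi(a)L$ for $k\ge k_0+1+\chi(a)L$. For earlier $k$, choose $e_a(k)$ by interpolation within the platoon's entry interval.

Whenever $V_a(k)<U_a(k-1)$, the probe's exit link receives one vehicle in interval $k$. Its inflow capacity is then binding, so NVH holds. □

### A.7. Proof of Proposition 4

**Proof.** After widening, a unit link holds at most 5 vehicles and a trunk holds at most $15L$. For $a\in X_g\cup\{r_g\}$, let $d_a$ be the stock of its probe at $k$. Then $d_a\le15L+5$, so $d_a+4\le b$. Below, $k'$ is either $k$ or $k+m$, and $t$ is an integer in $[0,b]$.

*Step 1: the probe determines the travel time on the trunk.* Let $U^*$ and $V^*$ be the cumulative flows of the probe's own vehicles on $a$. Since the probe is quiet, its stock at $k'$ is within 1 of $d_a$, and its number of arrivals in $(k',k'+t]$ is within 1 of $t$. Its exit link holds between 0 and 5 vehicles. Therefore

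$$t-d_a-2\le V^*(k'+t)-U^*(k')\le t-d_a+7. \tag{A3}$$

If the middle expression is positive, (6) and monotonicity give $e_a(k'+t)>k'$. If it is negative, they give $e_a(k'+t)<k'$. Consequently, for every destination $s$,

$$\begin{aligned}t\ge d_a+3&\ \Longrightarrow\ V_a^s(k'+t)\ge U_a^s(k'),\\ t\le d_a-8&\ \Longrightarrow\ V_a^s(k'+t)\le U_a^s(k').\end{aligned} \tag{A4}$$

If $\sigma_g=0$, the reference trunk holds at most 10 vehicles, so $d_{r_g}\le15$. If $\sigma_g=1$, constraint (2) gives $V^*(k+L)\le U^*(k)$ on $r_g$. Then (A3) gives $d_{r_g}\ge L-2=298$.

*Step 2: the travel times determine the stock of the switch.* For $h\in\{0,1\}$, let $d_h^-$ and $d_h^+$ be the minimum and maximum of $d_a$ over $X_g^h$. Let *class $h$* consist of the main vehicles whose phases have parity $h$. This class is identified by its destinations, and each of its vehicles uses exactly one trunk, which belongs to $X_g^h$.

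Let $T_h$ be the number of class-$h$ vehicles on trunks at $k'$. Let $E_h(t)$ and $Z_h(t)$ be the numbers that leave trunks and that arrive, respectively, in $(k',k'+t]$. Summing (A4) over the relevant trunks and destinations gives

$$E_h(t)\ge T_h\ \text{ if }t\ge d_h^++3,\qquad E_h(t)\le T_h\ \text{ if }t\le d_h^--8. \tag{A5}$$

At most four unit links lie between these trunks and the class's destination links. Hence

$$|E_h(t)-Z_h(t)|\le20. \tag{A6}$$

Let $i$ be the parity of the phase whose window contains $(k',k'+b]$. During these intervals, every non-stray arrival behind $v_i$ belongs to class $i$, and every arrival of class $1-i$ is a stray. Since the switch is quiet,

$$|Z_i(t)-t|\le1,\qquad Z_{1-i}(t)\le1. \tag{A7}$$

Apply (A5)–(A7) with $t=\lceil d_i^++3\rceil$, $t=b$, and $t=\lfloor d_i^--8\rfloor$, respectively. We obtain

$$T_i\le d_i^++25,\qquad T_{1-i}\le21,\qquad T_i\ge d_i^--30.$$

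The last inequality is trivial when $d_i^-<8$. The switch's unit links hold at most 60 vehicles, and filler vehicles use no trunk. Thus its stock $G(k')$ satisfies

$$d_i^--30\le G(k')\le d_i^++106. \tag{A8}$$

*Step 3: comparing consecutive phases.* The two choices of $k'$ give opposite parities, and quietness gives $|G(k+m)-G(k)|\le1$. By (A8),

$$d_0^-\le d_1^++137,\qquad d_1^-\le d_0^++137.$$

Recall that $d_0^-=d_0^+=d_{r_g}$. If $\sigma_g=1$, then $d_1^+\ge161$, so some item in $X_g$ has label 1. If $\sigma_g=0$, then $d_1^-\le152$, so some item in $X_g$ has label 0. □

### A.8. Proof of Proposition 5

**Proof.** Let $\mu\in(0,1/4]$ be chosen at the end, and put $m_0=\max\{6b,1/\mu\}$. All constants hidden in $O(\cdot)$ are absolute, since $L$ and $b$ are fixed. By (8) and $\gamma>\beta$, the total schedule delay is at most $\mu^2nm^3$.

*Step 1: little gate capacity is wasted.* Let $B^-(h)$ count the vehicles that have arrived by $h$ although their windows start after $h$. Let $B^+(h)$ count those that have not arrived by $h$ although their windows end at or before $h$. The sum of $B^-(h)+B^+(h)$ over all $h$ equals the total schedule delay.

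Put $\theta=\lceil\mu m\rceil\le2\mu m$. There are at least $\mu m^2/5$ intervals of the form $jm-i$ with $1\le j\le m/4$ and $0\le i<\theta$. One of them, $h_1=j_1m-i_1$, therefore satisfies $B^-(h_1)\le5\mu nm$. In the same way, there is $h_2=j_2m+i_2$ with $3m/4\le j_2\le m$, $0\le i_2<\theta$, and $B^+(h_2)\le5\mu nm$.

Consider the vehicles of phases $j_1+1,\dots,j_2$, which include no platoon. Each gate is crossed by exactly

$$(j_2-j_1)m\ge h_2-h_1-2\theta$$

of them. All but at most $10\mu nm$ of these vehicles arrive in $(h_1,h_2]$. A vehicle arriving in that period crosses its exit gate in the period. It also crosses its entry gate in the period, unless it is on a trunk or unit link at $h_1$. These links hold $O(n)$ vehicles in total.

There are at most $12n$ gates, so

$$\sum_{\text{gates}}\ \sum_{h_1<h\le h_2}(1-\text{flow})\le24n\theta+20\mu nm+O(n)=O(\mu nm).$$

Every gate flow $y$ is at most $1+\varepsilon$, so $|1-y|\le1-y+2\varepsilon$. Also, $h_2-h_1\le2m^2$ and $\varepsilon\le\mu/m$, and the platoons contain $O(n)$ vehicles. Hence the total defect of all components in $(h_1,h_2]$ is $O(\mu nm)$.

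*Step 2: most components are quiet at some test interval.* Let

$$\mathcal T=\{(j-1)m+i:\ m/3\le j\le2m/3,\ \ m/3\le i\le m/2\},$$

with $i$ and $j$ integers. Since $m\ge6b$, we have $|\mathcal T|\ge m^2/20$. Every $k\in\mathcal T$ is a test interval, and $(k,k+m+b]\subseteq(h_1,h_2]$.

Both $(k,k+b]$ and $(k+m,k+m+b]$ lie in the middle thirds of their windows. A stray arriving there has schedule delay at least $m/3$. There are thus at most $3\mu^2nm^2$ such strays in total.

Each stray is counted for at most $2b$ values of $k$. The defect of each interval is counted for at most $m+b\le2m$ values. The total error of all components, averaged over $\mathcal T$, is therefore at most

$$\frac{20}{m^2}\left(2m\cdot O(\mu nm)+6b\mu^2nm^2\right)\le C\mu n$$

for an absolute constant $C$. For some $k\in\mathcal T$, at most $C\mu n$ components are not quiet.

*Step 3: the labeling.* Each component appears in the hypothesis of Proposition 4 for at most six constraints. Hence $\chi_k$ violates at most $6C\mu n$ constraints. Choose $\mu$ so that $6C\mu<\rho$.

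Finally, suppose that the solution is queue-free. Every vehicle in the stock of an item's probe at $k$ then enters the exit link in interval $k$ or $k+1$. This stock is at most $2(1+\varepsilon)<160$, so $\chi_k$ is the all-zero labeling. □

### A.9. Proof of Theorem 4

**Proof.** Put $m=\lfloor\sqrt{K-2L-5}\rfloor$ and translate time by $2L+5$. The windows and the solutions of Proposition 3 then lie within $[1,K]$. Take $\mu$ and $m_0$ from Proposition 5 with $\rho=1/2$. For large $K$, we have $m\ge m_0$ and $m\ge\sqrt K/2$. Take $c\le\mu^2/18$.

(a) Let $\Phi$ have one item $a$ and two constraints on $\{a\}$, one of each type. Every labeling violates one of the two constraints. Propositions 3 and 5 give the two bounds, and every OD pair has a unique route.

(b) Let $\Phi$ have two items and two constraints, one of each type, both containing both items. A labeling with different labels satisfies both constraints, whereas the all-zero labeling violates one. Apply Proposition 3 and the last assertion of Proposition 5.

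(c) Start from the instance in (a). At node $u$ of the type-1 switch, attach a cycle of two links of type $(1,L/2)$ through a new node. A solution without cyclic routes does not use these links, so the lower bound in (a) applies to it.

For the upper bound, take the schedule in A.6 with $\chi(a)=0$. Let the odd-phase main vehicles of the type-1 switch traverse the new cycle once, in place of waiting $L$ intervals on $a$. They leave $a$ at the same times as before, so the cost is unchanged. The capacity bounds in A.6 still hold, and the cycle carries at most one vehicle per interval. Every vehicle after the platoon now spends one interval on $a$. Hence FIFO and NVH hold as in A.6. □

### A.10. Proof of Theorem 5

**Proof.** We use Proposition 2.1.2 of Feige (1998). Consider formulas in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in exactly five clauses. There is an absolute $\delta>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

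Given such a formula with $p$ clauses, take its literals as the items. Create a type-1 constraint for each clause. For each variable, create a type-0 constraint on its two literals. Each item occurs in between one and six constraints, and $n=8p/5\le2p$. A satisfying assignment gives a labeling that satisfies every constraint.

Conversely, suppose that a labeling violates $v$ constraints. Set a variable to true exactly when its positive literal has label 1. If a clause is false, then either its own constraint is violated, or it contains a variable whose two literals both have label 1. In the latter case, that variable's constraint is violated. Hence at most $5v$ clauses are false. For a formula of the second kind, every labeling therefore violates at least $\delta p/5\ge\delta n/10$ constraints.

Construct $I(\Phi,m)$, with $m$ and the translation as in A.9. For fixed $K$, it has $O(n)$ links and is computable in polynomial time. If the formula is satisfiable, Proposition 3 gives (i). For a formula of the second kind, Proposition 5 with $\rho=\delta/10$ gives (ii), after decreasing the absolute constant $c$ and increasing $K_0$ if necessary.

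In case (i), each of the six models has optimum at most $1000\alpha D$ within $[1,K]$. An algorithm with ratio below $(c/1000)(\beta/\alpha)\sqrt K$ would then return a FIFO solution costing less than $c\beta D\sqrt K$. No such solution exists in case (ii), so the algorithm would distinguish the cases. □

### A.11. Proof of Theorem 6

**Proof.** Use the constraint system and the constant $\mu$ from A.9(a), with $m=\lfloor\mu/\varepsilon\rfloor$. For sufficiently small $\varepsilon$, we have $m\ge m_0$, $m\ge\mu/(2\varepsilon)$, and $\varepsilon\le\mu/m$. Proposition 3 with $n=2$ gives the feasible solution and the bound on $P$. By Proposition 5, every FIFO solution in the widened network costs more than

$$\frac{\mu^2\beta mD}{9}\ge\frac{\mu^3\beta D}{18\varepsilon}.$$

It suffices to take $c\le\mu^3/18$. □
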